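# The Approximation Threshold of Min Sum Set Cover on Fragile Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *min sum set cover* one orders the vertices of a hypergraph, and each hyperedge pays the position of its first vertex. The approximation threshold is 4 when hyperedges may be large. No threshold is known for hyperedges of a fixed size $r$, not even for $r=2$, which is *min sum vertex cover*.

We call a hypergraph *$\delta$-fragile* if it can be cut into parts so that the parts and the cut hyperedges, each solved separately, cost at most a $\delta$ fraction of the optimum in total. We show that on such inputs the threshold is a constant $\alpha_r$, the gap of a semidefinite program. A randomized polynomial time algorithm achieves ratio $\alpha_r+\varepsilon$ when $\delta$ is small enough, and ratio $\alpha_r-\varepsilon$ is NP-hard for every $\delta>0$. On all $r$-uniform hypergraphs, $\alpha_r$ is also the threshold for the asymptotic cost of many disjoint copies. For regular graphs, with no fragility assumption, we give ratio 1.156 and hardness 1.055.

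The hardness results rely on the Unique Games Conjecture, a proof of which was announced in 2026. The threshold for general graphs remains open.

**Key Words.** Semidefinite programming, Greedy algorithm, Unique games, Threshold.

## 1. Introduction.

Feige, Lovász, and Tetali [6] determined the approximation threshold of min sum set cover. They left the case of graphs open, and suggested that semidefinite programming should help there. They also pointed to a difficulty: optimal solutions of two instances need not combine into an optimal solution of their disjoint union. We show that disjoint unions, and instances close to them, have a sharp threshold for every hyperedge size.

*Notation.* A hypergraph $H(V,E)$ has $n$ vertices and $m$ hyperedges, and hyperedges may be repeated. It is *$r$-uniform* if all hyperedges have size $r$. We write $kH$ for the disjoint union of $k$ copies of $H$.

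*Min sum set cover* (**mssc**). For an ordering $f:V\to\{1,\dots,n\}$, put $f(e)=\min_{v\in e}f(v)$. The cost of $f$ is $\sum_e f(e)$, and $\mathbf{opt}(H)$ is the least cost. For $E'\subseteq E$, $\mathbf{opt}(E')$ is the optimum of the hypergraph $(V,E')$. The case $r=2$ is *min sum vertex cover* (**msvc**).

*Fragile hypergraphs.* Given a partition $V_1,\dots,V_k$ of $V$, let $E_i$ be the set of hyperedges inside $V_i$, and let $X$ be the set of remaining, *crossing*, hyperedges. We say that $H$ is *$\delta$-fragile* if some partition satisfies
$$\mathbf{opt}(X)+\sum_i\mathbf{opt}(E_i)\le\delta\cdot\mathbf{opt}(H).$$
The partition is not part of the input, and $H$ may be connected.

For example, suppose that deleting $\delta m$ edges from a regular graph leaves components of size at most $\delta n$. Then the graph is $8\delta$-fragile, because its optimum is at least $mn/4$. Also, $kH$ is $(8/k)$-fragile for every $H$ (Proposition 9).

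### 1.1. *Related Work.*

The greedy algorithm approximates **mssc** within 4 [4], [6]. Ratio $4-\varepsilon$ is NP-hard on $r$-uniform hypergraphs when $r$ is large in terms of $\varepsilon$ [6].

For **msvc**, the ratio 2 of [6] was improved slightly in [3], and then to $16/9$ by Bansal, Batra, Farhadi, and Tetali [2]. The latter is the integrality gap of the natural linear program. Stanković [18] proved hardness 1.0748 under the Unique Games Conjecture [10]. For regular graphs he proved hardness 1.0157 and gave ratio 1.225. A proof of the conjecture is given in the preprint [14]. We use it as a black box, and a reader may instead treat it as a hypothesis.

Raghavendra [15] showed that, under the conjecture, a basic semidefinite program is optimal for every constraint satisfaction problem over a fixed domain. Raghavendra and Steurer [16] rounded that program by merging variables with similar vectors. Our rounding and our reduction are adaptations of theirs.

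These theorems do not apply to **mssc** directly. The domain of positions is unbounded, and the vertices compete for positions through a global constraint. For problems with global constraints there are general algorithms [17] and general hardness results [7], but they do not match in general. Tight results exist for particular problems [1].

### 1.2. *New Results.*

The constant $\alpha_r$ is defined in Section 2. It is the largest ratio between the value of the best random schedule and the value of its semidefinite relaxation.

THEOREM 1. *Let $r\ge2$ and $\varepsilon>0$.*

1. *There are $\delta>0$ and a randomized polynomial time algorithm that approximates* **mssc** *within expected ratio $\alpha_r+\varepsilon$ on $\delta$-fragile $r$-uniform hypergraphs.*
2. *By the Unique Games Theorem, for every $\delta>0$ it is NP-hard to approximate* **mssc** *within $\alpha_r-\varepsilon$ on $\delta$-fragile $r$-uniform hypergraphs. For $r=2$ this holds for simple graphs.*

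The second part is of course also a lower bound for unrestricted inputs. It is the best one obtainable from reductions that treat disjoint copies separately. Indeed, suppose that the source problem keeps its answer when the instance is repeated $k$ times, and that the reduction maps $k$ copies to $k$ copies. Then its outputs can be made fragile, so it cannot prove hardness above $\alpha_r$ unless $NP\subseteq BPP$.

For the asymptotic cost of many copies, no restriction on the input is needed.

THEOREM 2. *Let $r\ge2$ and $\varepsilon>0$. On all $r$-uniform hypergraphs:*

1. *The limit $\lim_{k\to\infty}\mathbf{opt}(kH)/k^2$ exists and can be approximated within $\alpha_r+\varepsilon$ in randomized polynomial time.*
2. *By the Unique Games Theorem, approximating it within $\alpha_r-\varepsilon$ is NP-hard.*

Our last result narrows the range $[1.0157,\,1.225]$ for regular graphs.

THEOREM 3.

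1. **msvc** *can be approximated within expected ratio 1.156 on all regular graphs.*
2. *By the Unique Games Theorem, it is NP-hard to approximate* **msvc** *within 1.055 on simple regular graphs.*

We do not determine the numerical value of $\alpha_r$. Nor do we know whether ratio $\alpha_r+\varepsilon$ can be achieved on hypergraphs that are not fragile.

The algorithm of Theorem 1 has two halves. First we confine each vertex to a bounded window of times and shrink the instance to $O(\log n)$ vertices. This gives a random schedule that respects the time constraint on average. Then we use the greedy algorithm to find a partition, and run independent copies of the schedule on its parts.

## 2. Random Schedules and Vector Schedules.

In a *weighted* hypergraph each vertex has a length $p_v>0$ and each hyperedge has a weight $w_e>0$. Input hypergraphs have unit lengths and weights.

A *schedule* assigns a time $\tau_v>0$ to each vertex, and we put $\tau_e=\min_{v\in e}\tau_v$. Several vertices may share a time, as in the tentative schedules of [6] and [2]. A *random schedule* is a finitely supported distribution over schedules. Its *cost* is $\sum_e w_e\,\mathbb E\tau_e$, and its *load* at time $t$ is $\sum_v p_v\Pr[\tau_v\le t]$. It is *feasible* if the load is at most $t$ for every $t>0$. Let $\mathbf{mix}(H)$ be the infimum of the costs of feasible random schedules.

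A *vector schedule* on a finite set $T$ of times consists of:

- a distribution $\mu_v$ on $T$ for each vertex;
- a distribution $\pi_e$ on $T^e$, with marginals $\mu_v$, for each hyperedge;
- linear maps $y_v$ from $\mathbb R^T$ to a common Euclidean space, with $y_v(1)$ independent of $v$.

We require $\langle y_v(f),y_v(g)\rangle=\mathbb E_{\mu_v}[fg]$ for all $v$, and
$$\langle y_u(f),y_v(g)\rangle=\mathbb E_{\pi_e}[f(\tau_u)g(\tau_v)]\qquad\text{for } u,v\in e.$$
Cost, load and feasibility are defined as before, using $\pi_e$ and $\mu_v$. Let $\mathbf{sdp}(H)$ be the infimum of the costs of feasible vector schedules. For a given $T$, finding the best one is a semidefinite program. We define
$$\alpha_r=\sup\frac{\mathbf{mix}(H)}{\mathbf{sdp}(H)},$$
where $H$ ranges over weighted $r$-uniform hypergraphs with at least one hyperedge.

A random schedule gives a vector schedule, by letting $y_v(f)$ be the random variable $f(\tau_v)$. With unit lengths, an ordering is a feasible schedule, and sorting a feasible deterministic schedule gives an ordering of no greater cost. Hence $\mathbf{sdp}\le\mathbf{mix}\le\mathbf{opt}$. With unit lengths, feasibility also gives $\Pr[\tau_e\le t]\le t$, so $\mathbb E\tau_e\ge\frac12$.

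We use three simple operations. If the load is at most $ct$, multiplying all times by $c$ restores feasibility. Increasing times preserves feasibility. So does capping all times at the total length.

Let $Q_v(x)$ be the least $t$ with $\Pr[\tau_v\le t]\ge x$. For a feasible vector schedule,
$$\sum_{v:\,Q_v(x)\le t}p_v\le\frac tx,\qquad\qquad \mathbb E\tau_e\ge\frac12\min_{v\in e}Q_v\Big(\frac1{2r}\Big).\tag{1}$$
The first inequality is the load constraint. The second holds because, by the union bound, $\tau_e$ is below that minimum with probability at most $\frac12$. The schedule $\tau_v=2r\,Q_v(1/2r)$ is therefore feasible, and it shows that $\alpha_r\le4r$.

LEMMA 4. *Apply to the time of each vertex $v$ a Markov kernel $K_v$, independently for different vertices. The resulting distributions again belong to a vector schedule.*

PROOF. The form $\mathbb E_{\mu_v}[K_v(fg)-K_vf\cdot K_vg]$ is positive semidefinite and vanishes on constants. Write it as $\langle z_v(f),z_v(g)\rangle$, with $z_v$ mapping into a new space used only by $v$. Take $y'_v(f)=y_v(K_vf)\oplus z_v(f)$. □

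## 3. Rounding the Semidefinite Program.

THEOREM 5. *For all $r$ and $\varepsilon>0$ there is an expected polynomial time algorithm that, given any $r$-uniform hypergraph $H$, lists a feasible random schedule of cost at most $(\alpha_r+\varepsilon)\,\mathbf{sdp}(H)$.*

PROOF. We prove the bound $(1+O(\varepsilon))\,\alpha_r\,\mathbf{sdp}(H)$, where the constant depends only on $r$. As usual we ignore the precision to which the program is solved.

Let $T$ consist of the powers of $1+\varepsilon$ between $\varepsilon$ and $(1+\varepsilon)n$. Every hyperedge costs at least $\frac12$. Hence capping times at $n$ and rounding them up into $T$ multiplies the cost by at most $1+O(\varepsilon)$. Solve the program on $T$, and let $s\le(1+O(\varepsilon))\,\mathbf{sdp}(H)$ be its value.

*Step 1: Windows.* Put
$$x_1=\frac1{2r},\qquad\Lambda_1\ge\frac1{\varepsilon x_1},\qquad x_2=\frac{\varepsilon}{2r\Lambda_1},\qquad\Lambda_2\ge\frac1{\varepsilon x_2},$$
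where $\Lambda_1,\Lambda_2$ are the least powers of $1+\varepsilon$ that satisfy these inequalities. Define
$$a_v=Q_v(x_2),\qquad b_v=\min\{\Lambda_1Q_v(x_1),\ \Lambda_2a_v\},\qquad b_e=\min_{v\in e}b_v.$$
Then $a_v\le b_v\le\Lambda_2a_v$. By (1),
$$|\{v:b_v\le t\}|\le2\varepsilon t,\qquad b_e\le2\Lambda_1\mathbb E\tau_e,\qquad\sum_eb_e\le2\Lambda_1s.\tag{2}$$

Move each $\tau_v$ to the nearest point of $[a_v,b_v]$. The load becomes at most $(1+2\varepsilon)t$. The time $\tau_e$ increases only if $\tau_v<a_v$ for some $v\in e$, and then by at most $b_e$. The expected increase is at most $rx_2b_e\le\varepsilon\,\mathbb E\tau_e$.

Each $\mu_v$ now has at most $q=1+\log_{1+\varepsilon}\Lambda_2$ atoms. From here on, $\tau_e\le b_e$ always.

*Step 2: Smoothing.* Let $\theta=\varepsilon/\Lambda_1$ and $M=\lceil q/\theta\rceil$. Round each probability of $\mu_v$ down to a multiple of $1/M$, and move the excess to $b_v$. This moves mass at most $\theta$ and does not increase the load. Next, independently for each $v$, resample $\tau_v$ from the new $\mu_v$ with probability $\theta$.

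By Lemma 4 we still have a vector schedule. Its cost has grown by at most $2r\theta\sum_eb_e=O(\varepsilon s)$. Moreover,
$$\pi_e\ge\theta^r\mu_e,\qquad\text{where }\mu_e=\prod_{v\in e}\mu_v.\tag{3}$$

Let $\chi_v=(\chi_{v,i})_i$ be an orthonormal basis of the mean zero functions in $L^2(\mu_v)$, chosen as a function of $\mu_v$ alone. All atoms have probability at least $1/M$, so $|\chi_{v,i}|\le\sqrt M$. The matrix $Y_v$ with columns $y_v(\chi_{v,i})$ has orthonormal columns. For $u,v\in e$ we have $Y_u^{\mathsf T}Y_v=\mathbb E_{\pi_e}[\chi_u\chi_v^{\mathsf T}]$.

*Step 3: Merging vertices.* Let $\xi=\theta^r/(r^2q^2M)$. Multiply all $Y_v$ by one random matrix with $d$ rows and independent $N(0,1/d)$ entries. Replace each product by the nearest member $Y'_v$ of a fixed finite net of matrices with $d$ rows and orthonormal columns. Put
$$\Delta_{uv}=Y_u'^{\mathsf T}Y_v'-Y_u^{\mathsf T}Y_v.$$

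The projection changes an inner product of unit vectors by an amount of mean zero and variance at most $2/d$. A matrix with nearly orthonormal columns is close to one with orthonormal columns. So we can choose $d$ and the net, depending only on $r$ and $\varepsilon$, such that the following holds for each $e$. With probability at least $1-\xi$, all entries of $\Delta_{uv}$, for $u,v\in e$, have absolute value at most $\xi$.

Also give each vertex a random one of $\lceil r^2/\xi\rceil$ colors. Call $e$ *good* if its entries are bounded as above and its vertices have distinct colors. Each hyperedge is good with probability at least $1-2\xi$. By (2), after an expected constant number of trials,
$$\sum_{e\text{ not good}}b_e\le8\xi\Lambda_1s\le8\varepsilon s.\tag{4}$$

The *type* of $v$ consists of $\mu_v$, $Y'_v$ and its color. There are $O(\log n)$ possible values of $a_v$, and a bounded number of types for each value. Form a weighted $r$-uniform hypergraph $H'$ whose vertices are the types that occur. The length of a type is its number of vertices. Each good hyperedge of $H$ gives a hyperedge of $H'$ of weight 1.

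For a good $e$, define
$$\pi'_e=\pi_e+\mu_e\cdot\sum_{u<v\text{ in }e}\chi_u^{\mathsf T}\Delta_{uv}\chi_v .$$
The sum has absolute value at most $r^2q^2M\xi=\theta^r$, so $\pi'_e\ge0$ by (3). By orthonormality, $\pi'_e$ has marginals $\mu_v$, and $\mathbb E_{\pi'_e}[\chi_u\chi_v^{\mathsf T}]=Y_u'^{\mathsf T}Y_v'$.

Thus we obtain a vector schedule of $H'$, in which $\chi_{v,i}$ maps to the $i$th column of $Y'_v$ and the constant 1 maps to a new orthogonal unit vector. The load is unchanged, and the cost of $e$ has grown by at most $\theta b_e$. After rescaling, $\mathbf{sdp}(H')\le(1+O(\varepsilon))s$. By the definition of $\alpha_r$,
$$\mathbf{mix}(H')\le(1+O(\varepsilon))\,\alpha_rs.$$

*Step 4: Solving the small instance.* Restricting the times of $H'$ to $T$ again loses a factor $1+O(\varepsilon)$. A schedule with times in $T$ is a chain of subsets of $V(H')$, one for each time. So a random schedule is a unit flow in the layered graph whose nodes are the pairs (time, subset). Load and cost are linear in this flow.

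Since $H'$ has $O(\log n)$ vertices, the resulting linear program has polynomial size. Solve it and decompose the flow into paths.

Finally, give each vertex $v$ of $H$ the minimum of $b_v$ and the time of its type. By (2) the load is at most $(1+2\varepsilon)t$. Good hyperedges cost no more than in $H'$, and the others are bounded by (4). Multiply all times by $1+2\varepsilon$. □

## 4. The Greedy Algorithm and Fragile Hypergraphs.

Sorting one sample of a random schedule may be expensive, since the load can be high exactly when many hyperedges are uncovered. Using independent samples in different parts removes this correlation between parts. The greedy algorithm will pay for what remains.

The greedy algorithm repeatedly takes a vertex that covers the most uncovered hyperedges. Let $g$ be its ordering, continued through all vertices, and let $d(w)$ be the number of hyperedges first covered by $w$. Its cost satisfies $\mathbf{greedy}=\sum_wg(w)d(w)\le4\,\mathbf{opt}$ [4], [6].

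Let $\Omega$ be the set of pairs $(e,w)$ with $g(w)\le g(e)$, so that $|\Omega|=\mathbf{greedy}$. For a partition $\mathcal P$, let $\mathbf{waste}(\mathcal P)$ count the pairs $(e,w)\in\Omega$ in which either $e$ is crossing, or $e$ and $w$ lie in the same part.

LEMMA 6. *If $\mathcal P$ shows that $H$ is $\delta$-fragile, then $\mathbf{waste}(\mathcal P)\le3\sqrt\delta\cdot\mathbf{greedy}$.*

PROOF. Fix $E'\subseteq E$, $W\subseteq V$ and $\lambda>0$. Let $f$ be an optimal ordering for $E'$, and let $w_1,w_2,\dots$ list $W$ in greedy order.

Just before $w_j$ is chosen, no vertex meets more than $d(w_j)$ uncovered hyperedges. Apply this to the first $\lfloor j/\lambda\rfloor$ vertices of $f$. It follows that the number of uncovered members of $E'$ is at most
$$|\{e\in E':f(e)>j/\lambda\}|+(j/\lambda)\,d(w_j).$$
Sum over $j$ and use $j\le g(w_j)$:
$$|\Omega\cap(E'\times W)|\le\lambda\,\mathbf{opt}(E')+\frac1\lambda\sum_{w\in W}g(w)d(w).$$
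Add these bounds for $(X,V)$ and for all $(E_i,V_i)$. The total is at most $\lambda\delta\,\mathbf{opt}+(2/\lambda)\,\mathbf{greedy}$. Take $\lambda=\delta^{-1/2}$. □

LEMMA 7. *For all $r$ and $\eta>0$ there is $\delta>0$ with the following property. Given a $\delta$-fragile $r$-uniform hypergraph, one can find in polynomial time a random partition with expected waste at most $\eta\cdot\mathbf{greedy}$.*

PROOF. Fix a vertex $v(e)$ in each hyperedge. By semidefinite programming, find unit vectors $z_v$ with nonnegative inner products that minimize the average over $(e,w)\in\Omega$ of
$$\sum_{u\in e}\big(1-\langle z_u,z_{v(e)}\rangle\big)+\langle z_w,z_{v(e)}\rangle .$$
Assign orthonormal vectors to the parts in Lemma 6. Then a pair counted by the waste contributes at most $r$, and other pairs contribute 0. So the minimum is at most $\beta=3r\sqrt\delta$.

Partition the vectors by $h$ independent random hyperplanes, as in [8]. One hyperplane separates two vectors of inner product $c$ with probability $\arccos(c)/\pi\le\sqrt{1-c}$. By concavity, the hyperedge in a random pair of $\Omega$ is crossing with probability at most $h\sqrt{r\beta}$.

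Two vectors of inner product $c\le\frac12$ stay together with probability at most $(2/3)^h$. So for every $c\ge0$ this probability is at most $(2/3)^h+2c$. The expected waste is therefore at most
$$\big(h\sqrt{r\beta}+(2/3)^h+2\beta\big)\cdot\mathbf{greedy}.$$
Choose $h$ large, and then $\delta$ small. □

LEMMA 8. *Given a feasible random schedule of cost $C$, a partition $\mathcal P$, and an integer $L\ge1$, one can sample an ordering of expected cost at most*
$$(1+1/L)^2\,C+2(L+1)\,\mathbf{waste}(\mathcal P).$$

PROOF. Use an independent sample of the schedule for each part. Build a list, with repetitions allowed, in three stages:

1. Sort all vertices by their times.
2. For each part $V_i$, after every $L$th vertex of $V_i$ in this list insert the next vertex of $V_i$ in greedy order.
3. After every $L$th entry of the resulting list, insert the next vertex of $V$ in greedy order.

Deleting repetitions gives an ordering and can only lower the cost.

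By stage 3, a crossing hyperedge is covered by position $(L+1)g(e)$.

Now let $e\subseteq V_i$. The times outside $V_i$ are independent of $\tau_e$. By feasibility, the expected number of vertices outside $V_i$ with time at most $\tau_e$ is at most $\mathbb E\tau_e$. So after stage 2, the expected number of entries from other parts that precede the covering of $e$ is at most $(1+1/L)\,\mathbb E\tau_e$.

Let $j=|\{w\in V_i:g(w)\le g(e)\}|$. The $j$th vertex inserted for $V_i$, if there is one, belongs to $e$. Whether or not there is one, at most $(L+1)j$ entries from $V_i$ appear up to the covering of $e$.

Stage 3 multiplies positions by at most $1+1/L$. Summing over the hyperedges proves the lemma. □

PROOF OF THEOREM 1, PART 1. Apply Lemma 8 to the schedule of Theorem 5 and the partition of Lemma 7. The expected cost is at most
$$\big((1+1/L)^2(\alpha_r+\varepsilon/2)+8(L+1)\eta\big)\,\mathbf{opt}.$$
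Choose $L$ large, and then $\eta$ small. □

PROPOSITION 9. *For every hypergraph $H$:*

1. $k^2\,\mathbf{mix}(H)\le\mathbf{opt}(kH)\le k^2\,\mathbf{opt}(H)$.
2. $\mathbf{opt}(kH)/k^2$ *tends to* $\mathbf{mix}(H)$.
3. $kH$ *is $(8/k)$-fragile.*

PROOF. Given an ordering of $kH$, choose a random copy and divide its positions by $k$. This is a feasible random schedule of $H$, and its cost is smaller by a factor $k^2$. Conversely, repeat each step of an ordering of $H$ in all the copies. This proves item 1.

For item 2, take a feasible random schedule of $H$ of cost $C$. Use it in every copy, with times multiplied by $k$. This is feasible for $kH$ and costs $k^2C$. The partition into copies has waste at most $kmn$. Apply Lemma 8, and let $k$ and then $L$ tend to infinity.

For item 3, repeating each greedy step of $H$ in all the copies is a greedy ordering of $kH$. It costs at least $k^2\sum_e(g(e)-\frac12)\ge k^2\,\mathbf{opt}(H)/2$. Hence $\mathbf{opt}(kH)\ge k^2\,\mathbf{opt}(H)/8$, while the separate copies cost $k\,\mathbf{opt}(H)$ in total. □

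Part 1 of Theorem 2 follows from item 2 and Theorem 5, since the cost of the listed schedule lies between $\mathbf{mix}(H)$ and $(\alpha_r+\varepsilon)\,\mathbf{mix}(H)$.

## 5. Regular Graphs.

PROOF OF THEOREM 3, PART 1. Let the graph be $d$-regular. For every ordering $f$ we have $\sum_{uv\in E}(f(u)+f(v))=m(n+1)$. So the cost of $f$ equals
$$\tfrac12\Big(m(n+1)-\sum_{uv\in E}|f(u)-f(v)|\Big).\tag{5}$$

Let the maximum cut have $(1-c)m$ edges. The sum in (5) is the total size of the cuts defined by the prefixes of $f$. The prefix of length $t$ cuts at most $\min\{dt,\,d(n-t),\,(1-c)m\}$ edges. This function is concave on $[0,n]$ and vanishes at both ends, so its sum over the integers is at most its integral, $mn(1-c^2)/2$. Hence
$$\mathbf{opt}\ge\frac m2+\frac{mn}4(1+c^2).$$

The algorithm of [8] finds a cut that misses a fraction $z$ of the edges, where $\mathbb Ez\le1-0.878(1-c)$. List one side in random order, and then the other side in random order.

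Let the sides have $n_1,n_2$ vertices and $m_1,m_2$ inner edges. The expected value of $|f(u)-f(v)|$ is $n/2$ for a cut edge, and $(n_i+1)/3$ for an edge inside side $i$. Regularity gives $d(n_1-n_2)=2(m_1-m_2)$, so $m_1n_1+m_2n_2\ge zmn/2$. By (5), the expected cost for this cut is at most
$$\frac m2+\frac{mn}4\Big(1+\frac{2z}3\Big).$$
The ratio is therefore at most
$$\max_c\frac{1.0814+0.5854c}{1+c^2}=\frac{1.0814+\sqrt{1.0814^2+0.5854^2}}2<1.156.\qquad\square$$

## 6. Hardness of Approximation.

A *unique game* is a bipartite graph on $C\cup A$ with a permutation $\sigma_{ca}$ of $[R]$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(c)=\sigma_{ca}(\ell(a))$.

The Unique Games Theorem [14] states that for every $\zeta>0$ there is $R$ for which the following two cases are NP-hard to distinguish. In a *yes* instance, some labeling satisfies a $1-\zeta$ fraction of the edges. In a *no* instance, no labeling satisfies more than a $\zeta$ fraction. By the standard degree reduction (see [12]), applied to each side, we may assume that both sides are regular.

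We use the long code reduction of [11] and [15]. A *template* consists of:

- a finite set $V$ of types, with lengths $p_v$ of sum 1 and distributions $\mu_v$ on a finite set $T$ of times;
- finitely many tuples $e=(v_1,\dots,v_r)$ of types, with weights $w_e$ of sum 1 and distributions $\pi_e$ on $T^r$ with marginals $\mu_{v_i}$.

We assume that its load is at most $t$ for all $t$, and denote its cost by $s$.

Fix a rational $\gamma>0$. Given a unique game, form a weighted instance $G$ as follows. Its vertices are the triples $(a,v,x)$ with $a\in A$, $v\in V$ and $x\in(\operatorname{supp}\mu_v)^R$. Such a vertex has length $p_v\,\mu_v^R(x)/|A|$. The weight of an $r$-tuple of vertices is the probability that the following experiment produces it:

1. Choose $c\in C$ uniformly, and choose $e=(v_1,\dots,v_r)$ with probability $w_e$.
2. Choose independent uniform neighbors $a_1,\dots,a_r$ of $c$.
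3. Independently for each $j\in[R]$, draw $(x^1_j,\dots,x^r_j)$ from $\pi_e$.
4. Independently with probability $\gamma$, resample each $x^i_j$ from $\mu_{v_i}$.
5. Output the vertices $(a_i,\,v_i,\,x^i\circ\sigma_{ca_i})$.

For $f:V(G)\to[0,1]$, let $f_{a,v}(x)$ be the expectation of $f(a,v,\tilde x)$, where $\tilde x$ is obtained from $x$ by the resampling in step 4. Put
$$f_{c,v}(x)=\mathbb E_{a\sim c}\,f_{a,v}(x\circ\sigma_{ca}).$$
The *influence* of coordinate $j$ on a function is its expected variance when only that coordinate is resampled.

LEMMA 10. *Fix a template and $\gamma,\kappa,\xi>0$. For all small enough $\zeta$:*

1. *For a yes instance, $G$ has a feasible deterministic schedule of cost at most $s+r(\gamma+\zeta)\max T$.*
2. *For a no instance and any $f:V(G)\to[0,1]$, for all but a $\xi$ fraction of $c\in C$, all influences of all the functions $f_{c,v}$ are at most $\kappa$.*

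PROOF. For item 1, give $(a,v,x)$ the time $x_{\ell(a)}$. The load equals that of the template. With probability at least $1-r(\gamma+\zeta)$, all the edges $ca_i$ are satisfied and no $x^i_{\ell(c)}$ is resampled. In that event the times of the output are the values drawn in step 3 for $j=\ell(c)$.

For item 2, the resampling multiplies Fourier coefficients of degree $d$ by $(1-\gamma)^d$. So the influences of each $f_{a,v}$ sum to at most $1/\gamma$. List for each $a$ the coordinates with influence at least $\kappa/2$ on some $f_{a,v}$. There are at most $2|V|/(\gamma\kappa)$ of them. Label $a$ by a random member of its list.

If some $j$ has influence above $\kappa$ on some $f_{c,v}$, label $c$ by $j$. Influence is convex and at most 1. Hence $\sigma_{ca}^{-1}(j)$ is listed for at least a $\kappa/2$ fraction of the neighbors of $c$. If more than a $\xi$ fraction of $C$ is labeled in this way, the expected satisfied fraction exceeds $\xi\gamma\kappa^2/(4|V|)$. This is impossible for small $\zeta$. □

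The next lemma will turn multigraphs into simple graphs.

LEMMA 11. *Let $B$ be a nonzero symmetric matrix of polynomially bounded nonnegative integers, and fix $\xi>0$. In polynomial time one can build a simple graph on clouds of equal size, one for each row of $B$, such that:*

1. *Each vertex of cloud $u$ has $KB_{uv}$ neighbors in cloud $v$, where $K$ does not depend on $u,v$.*
2. *If a set contains a fraction $f_u$ of each cloud $u$, then the fraction of edges inside it is at least $\sum B_{uv}f_uf_v/\sum B_{uv}-\xi$.*

PROOF. Let $j=\lceil2/\xi\rceil$, and let $q\ge j\max B_{uv}$ be a power of two. Each cloud is a copy of the plane $\mathbb F_q^2$. Join $(u,x)$ to $(v,y)$ if $x\ne y$ and the direction of $x-y$ is among the first $jB_{uv}$ directions. Item 1 holds with $K=j(q-1)$.

The Cayley graph defined by $k\le q$ directions has degree $k(q-1)$, and its other eigenvalues are $q-k$ and $-k$. So when $B_{uv}>0$, the set contains at least $KB_{uv}q^2f_uf_v-q^3$ ordered adjacent pairs from clouds $u$ and $v$. Sum these bounds and divide by $Kq^2\sum B_{uv}$. The error is at most $q/K\le\xi$. □

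We also need the invariance principle, in the following form.

*Invariance principle* (Isaksson and Mossel [9, Section 3]). Fix a finite probability space $S$, numbers $\gamma,\xi>0$, and a Lipschitz function $\Psi:\mathbb R^k\to\mathbb R$. There is $\kappa>0$ such that the following holds for every $R$. Let $f_1,\dots,f_k:S^R\to[0,1]$ have all influences at most $\kappa$, and Fourier weight at most $(1-\gamma)^{2d}$ above degree $d$, for every $d$. Expand them as multilinear polynomials in an orthonormal basis of $L^2(S)$ that contains 1. Then replacing the nonconstant basis functions, in every coordinate, by independent standard Gaussians changes $\mathbb E\,\Psi(f_1,\dots,f_k)$ by at most $\xi$.

PROOF OF PART 2 OF THEOREMS 1 AND 2. Choose a weighted $r$-uniform hypergraph $H$ and a feasible vector schedule of cost $s$, with $\mathbf{mix}(H)>(\alpha_r-\varepsilon/2)s$. Scale so that the total length and the total weight are 1. Use this as the template. The tuples of $G$ then consist of distinct vertices, so $G$ is a weighted $r$-uniform hypergraph.

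*Yes instances.* By Lemma 10, $G$ has a feasible deterministic schedule whose cost exceeds $s$ by as little as we please.

*No instances.* We show that $\mathbf{mix}(G)$ falls below $\mathbf{mix}(H)$ by as little as we please. Take a feasible random schedule of $G$ of cost $D$. Cap its times at 1 and round them up to multiples of $1/J$. The cost becomes at most $D+1/J$.

For a sample $\tau$, let $f^t$ be the indicator of the set of vertices with time $t$. The vector $F_{c,v}(x)=(f^t_{c,v}(x))_t$ is a probability distribution on the $J$ times. Let $\Gamma(P_1,\dots,P_r)$ be the expected minimum of independent samples from $P_1,\dots,P_r$. Then $\tau$ has cost
$$\mathbb E_c\sum_ew_e\,\mathbb E_{\pi_e^R}\,\Gamma\big(F_{c,v_1}(x^1),\dots,F_{c,v_r}(x^r)\big).$$
Its load at $t$ is $\mathbb E_c\sum_vp_v\,\mathbb E_x\sum_{t'\le t}f^{t'}_{c,v}(x)$.

Define a random schedule of $H$ as follows:

1. Sample $\tau$, a uniform $c$, and independent standard Gaussian vectors $g_1,\dots,g_R$.
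2. For each $v$, expand $F_{c,v}$ using an orthonormal basis $(\chi_{v,i})_i$ of the mean zero functions in $L^2(\mu_v)$. Substitute $\langle g_j,y_v(\chi_{v,i})\rangle$ for $\chi_{v,i}(x_j)$.
3. Project the resulting vector onto the simplex, and sample the time of $v$ from it, independently for different $v$.

Within each hyperedge $e$, the substituted Gaussians have the same covariances as the functions $\chi_{v,i}$ have under $\pi_e$. This is the constraint that defines a vector schedule. So the invariance principle applies with $S=(\operatorname{supp}\pi_e,\pi_e)$, and likewise with $S=(\operatorname{supp}\mu_v,\mu_v)$. We take for $\Psi$ the projection followed by $\Gamma$, or by a partial sum of coordinates. These finitely many functions are Lipschitz, and the projection fixes each $F_{c,v}(x)$.

Choose $\kappa$ so that each error is at most $\xi$. Apply Lemma 10 to each $f^t$, with $\xi/J$ in place of $\xi$. For every $\tau$, all but a $\xi$ fraction of the $c$ then have small influences throughout.

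Hence the new schedule has cost at most $D+1/J+2\xi$. Its load is at most $t+2\xi$, and is zero for $t<1/J$. Rescaling gives
$$\mathbf{mix}(H)\le(1+2\xi J)\big(\mathbf{mix}(G)+1/J+2\xi\big).$$
Choose $\gamma$ and $1/J$ small, and then $\xi$, $\kappa$ and $\zeta$, in this order.

*Removing the weights.* All nonzero lengths and weights of $G$ are at least inverse polynomial. Take polynomially large $Z$, and then $Z'$. Replace each vertex of length $p$ by between $Zp$ and $(1+\xi)Zp$ copies. Replace each hyperedge of weight $w$ by all choices of copies of its vertices, with equal multiplicities that total between $Z'w$ and $(1+\xi)Z'w$. Call the result $G'$.

A feasible deterministic schedule of $G$ of cost $D$ gives $\mathbf{opt}(G')\le(1+\xi)^2ZZ'D$. Conversely, take a feasible random schedule of $G'$. Choose a random copy of each vertex independently, and divide its time by $Z$. This shows that $\mathbf{mix}(G')\ge ZZ'\,\mathbf{mix}(G)$.

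For $r=2$, apply Lemma 11 to the adjacency matrix of $G'$. Measure costs in units of the number of vertices times the number of edges. By item 1, listing the clouds one at a time shows that $\mathbf{opt}$ does not increase. Choosing a random vertex from each cloud, and applying item 2 to the unscheduled vertices at each time, shows that $\mathbf{mix}$ decreases by at most $\xi$.

We have thus produced an unweighted hypergraph $G'$, simple if $r=2$, and a number $D$ such that
$$\mathbf{opt}(G')\le D\ \text{ for yes instances},\qquad\mathbf{mix}(G')>(\alpha_r-\varepsilon)D\ \text{ for no instances}.$$
Since $\mathbf{mix}\le\mathbf{opt}$, item 2 of Proposition 9 gives the claim of Theorem 2. For Theorem 1, output $kG'$ with $k\ge8/\delta$, and use items 1 and 3 of that proposition. □

It remains to treat regular graphs. We follow the approach of Stanković [18], with a different template.

Let $U,W$ be standard Gaussians of correlation $-\rho$, and let $\Phi$ be the standard normal distribution function. Put $D_\rho(x)=\Pr[U,W\le\Phi^{-1}(x)]$. This function is increasing and convex, because
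$$D_\rho'(x)=2\Phi\Big(\sqrt{\tfrac{1+\rho}{1-\rho}}\;\Phi^{-1}(x)\Big).$$
Its integral over $[0,1]$ is the probability that a third, independent Gaussian exceeds both $U$ and $W$. The two differences have correlation $(1-\rho)/2$, so
$$\int_0^1D_\rho(x)\,dx=\frac14+\frac1{2\pi}\arcsin\frac{1-\rho}2.\tag{6}$$

We use the following bound ([5], and [13, Theorem 1.14]). Let $\pi$ be a symmetric distribution on $T\times T$ with uniform marginals. Suppose that all nontrivial eigenvalues of its Markov operator lie in $[-\rho,\rho]$, where $\rho<1$. Then for every $\xi>0$ there is $\kappa>0$ such that every $f:T^R\to[0,1]$ with influences at most $\kappa$ satisfies
$$\mathbb E_{\pi^R}[f(x)f(y)]\ge D_\rho(\mathbb Ef)-\xi.\tag{7}$$

PROOF OF THEOREM 3, PART 2. Consider the graph on $\{1,2,3,4\}$ with edge weights
$$w_{14}=60,\qquad w_{12}=w_{34}=26,\qquad w_{13}=w_{24}=39.$$
Its degrees are $125,65,65,125$. Apart from the constant vector, its random walk has eigenvectors $(13,-25,-25,13)$, $(13,5,-5,-13)$ and $(1,-5,5,-1)$. Their eigenvalues are $-0.52$, $-0.52$ and $0.04$.

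Let $T=\{i/38000:1\le i\le38000\}$. Split it into four consecutive blocks, with sizes proportional to the degrees. To sample from $\pi$, choose an edge according to its weight, orient it at random, and choose independent uniform times from the two blocks. The marginals are uniform, and (7) applies with $\rho=0.52$.

Use the template with one type $v$ and the single tuple $(v,v)$. Its cost is
$$s=\frac{125\cdot62.5+39\cdot157.5+26\cdot222.5}{190\cdot380}+\frac1{76000}<0.27343.$$
All vertices of $G$ have the same length. The weights of pairs form a symmetric matrix with equal row sums, and a polynomial multiple $B$ of it is integral. Lemma 11 gives a simple regular graph $G^*$, say with $N$ vertices and $M$ edges.

For a yes instance, list the clouds according to the schedule of Lemma 10. This costs at most $(s+2\gamma+2\zeta)NM$.

For a no instance, consider a set containing a fraction $x$ of the vertices of $G^*$, and let $f$ record its density in each cloud. By Lemmas 11 and 10, inequality (7), and convexity, the fraction of edges inside the set is at least
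$$\mathbb E_c\,\mathbb E_{\pi^R}[f_{c,v}(x^1)f_{c,v}(x^2)]-\xi\ \ge\ \mathbb E_c\,D_\rho(\mathbb Ef_{c,v})-3\xi\ \ge\ D_\rho(x)-3\xi.$$
The cost of an ordering is the sum, over its suffixes, of the number of edges inside the suffix. By (6) it is at least
$$\Big(\frac14+\frac{\arcsin0.24}{2\pi}-3\xi\Big)NM>(0.28856-3\xi)NM.$$
Since $0.28856/0.27343>1.055$, small $\gamma$, $\xi$ and $\zeta$ give the theorem. □

## References

[1] P. Austrin and A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. arXiv:1907.04165, 2019.

[2] N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *Proceedings of SODA*, pp. 998–1005, 2021.

[3] U. Barenholz, U. Feige, and D. Peleg. Improved approximation for min-sum vertex cover. Technical report, Weizmann Institute, 2006.

[4] A. Bar-Noy, M. Bellare, M. Halldórsson, H. Shachnai, and T. Tamir. On chromatic sums and distributed resource allocation. *Information and Computation*, 140:183–202, 1998.

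[5] I. Dinur, E. Mossel, and O. Regev. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 39(3):843–873, 2009.

[6] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.

[7] S. Ghoshal and E. Lee. On lifting integrality gaps to SSEH hardness for globally constrained CSPs. arXiv:2308.09667, 2023.

[8] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

[9] M. Isaksson and E. Mossel. Maximally stable Gaussian partitions with discrete applications. *Israel Journal of Mathematics*, 189:347–396, 2012.

[10] S. Khot. On the power of unique 2-prover 1-round games. In *Proceedings of STOC*, pp. 767–775, 2002.

[11] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.

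[12] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

[13] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19:1713–1756, 2010.

[14] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[15] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proceedings of STOC*, pp. 245–254, 2008.

[16] P. Raghavendra and D. Steurer. How to round any CSP. In *Proceedings of FOCS*, pp. 586–594, 2009.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, pp. 373–387, 2012.

[18] A. Stanković. Some results on approximability of minimum sum vertex cover. arXiv:2212.11882, 2022.
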